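\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\se}{\mathsf e}
\newcommand{\sg}{\mathsf g}
\newcommand{\rd}{\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[No Gaussian Noise Matches Navier--Stokes Data]{No Gaussian Noise Matches Navier--Stokes Data: Mode-by-Mode Intermittency in Two and Three Dimensions}
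\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generative flow for fluid data can be started from Gaussian noise with the same Fourier variances as the data. We study this choice for stationary solutions of the two- and three-dimensional Navier--Stokes equations, forced by white-in-time noise on a finite saturating set of modes. Almost every sample has exponentially decaying Fourier coefficients. We prove that, nevertheless, \emph{every} mode of large wavevector $k$ has variance at least $\exp(-|k|^{1-\theta})$, where $\theta>0$ depends only on the forced set. The mean spectrum therefore has no exponential dissipation range, and the flatness of the fine scales diverges at every Reynolds number, as Kraichnan predicted in 1967. In three dimensions this holds for Leray solutions, with no regularity hypothesis. The main tool is a second theorem: the ball of radius $\varepsilon$ around any analytic field has probability at least $\exp(-C\log^A(1/\varepsilon))$. It follows that matched noise is exponentially rougher than the data, and that at resolution $N$ the flow matching drift has integrated Lipschitz constant at least $cN$, in the Cameron--Martin norm, for every Gaussian noise and every scalar schedule.
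\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context}
Chen and Vanden-Eijnden \cite{CV} ask how the noise and the schedule of a generative flow should be adapted to multiscale scientific data. For Gaussian targets the spectrum gives the answer. Noise with the same spectrum yields a drift whose Lipschitz constant does not depend on the resolution. Rougher noise with a suitable schedule costs $\frac12|\log\lambda^\star|$, where $\lambda^\star$ is the smallest ratio of data variance to noise variance.

Their hardest example, the invariant measure of the stochastic Navier--Stokes equations, lies outside this theory, and matched noise fails on it. They suggest two causes: the data are intermittent, and the data do not lie in the Cameron--Martin space of the matched noise.

To decide such questions one needs \emph{lower} bounds on the variance of each high Fourier mode. These modes are not forced, and the nonlinearity reaches them only through long chains of interactions that might cancel. The same obstacle stands behind two old predictions in turbulence. One is that the mean spectrum decays exponentially in the far dissipation range \cite{K59}. The other is that intermittency grows without bound there, whatever the Reynolds number \cite{K67,FM}.

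\subsection{This work}
For white-in-time forcing on finitely many modes, we disprove the first prediction and prove the second. All results hold in dimensions two and three and for every viscosity.

\begin{itemize}
\item \textbf{Control and small balls} (Section \ref{sec-ball}). The forced modes steer all modes up to frequency $N$ at a cost polynomial in $N$. We deduce that the stationary law gives mass at least $\exp(-C\log^A(1/\varepsilon))$ to the $\varepsilon$-ball around any analytic field (Theorem \ref{thm-ball}).

\item \textbf{The variance of every mode} (Section \ref{sec-var}). For every large $k$, and in every polarization, $\E|u_k|^2\ge\exp(-|k|^{1-\theta})$ (Theorem \ref{thm-main}). The flatness of each mode, and of the high-pass filtered field, tends to infinity (Corollary \ref{cor-flat}).

\item \textbf{Limits of noise and schedule design} (Section \ref{sec-flow}). The data almost surely \emph{do} lie in the Cameron--Martin space of the matched noise (Theorem \ref{thm-CM}). Intermittency forces an integrated Lipschitz constant of at least $cN$ for every Gaussian noise and scalar schedule (Theorem \ref{thm-lip}). For a Gaussian with the same spectrum, the cost is $O(1)$ with matched noise and $o(N)$ with white noise.
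\end{itemize}

\subsection{Related work}

\subsubsection{The dissipation range}
Kraichnan \cite{K67} argued that fluctuations of the dissipation scale must cause strong intermittency. Frisch and Morf \cite{FM} related it to complex singularities; see also \cite[Chapter 8]{Fr}. Both arguments are heuristic for Navier--Stokes. Closure computations support an exponential mean spectrum \cite{K59,KF}, and simulations report more complicated behavior \cite{KDS}. The rigorous results of \cite{FT,BKL,M,CM} bound the spectrum from above. Mattingly and Pardoux \cite{MP} prove that finite-dimensional projections have densities in two dimensions, which makes each variance positive but gives no rate in $k$.

\subsubsection{Degenerate forcing}
The bracket structure we use is that of Hairer and Mattingly \cite{HM} and Romito \cite{R}. Controllability by finitely many modes is due to Agrachev and Sarychev \cite{AS} in two dimensions and to Shirikyan \cite{S06,S07} in three. We take from them the use of Brouwer's theorem to control projections exactly, and from \cite{GHM} the use of short strong pulses. These results are qualitative. Their iteration has a depth that grows with the frequency, whereas we use long shears to keep the depth bounded. The recursion for shear flow in Appendix \ref{app-control} goes back to \cite{MS}. The boundary value problem in Appendix \ref{app-ball} is of Lyapunov--Perron type \cite{FST}.

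\subsubsection{Generative flows}
The Lipschitz constant of the drift is used as a design criterion in \cite{CV,CVX}. The Cameron--Martin support condition comes from \cite{PMRW}. Lower bounds on Lipschitz constants of generators for multimodal targets appear in \cite{SDDD}.

\section{Preliminaries and a Motivating Example}

\subsection{The stochastic Navier--Stokes equations}
Let $d\in\{2,3\}$. Fields on $(\mathbb R/2\pi\mathbb Z)^d$ have zero mean and zero divergence, and are real unless stated otherwise. We write $u=\sum_{q\neq0}u_q\se_q$, where $\se_q(x)=e^{iq\cdot x}$ and $u_q\in q^\perp\subset\mathbb C^d$. Let $P_q$ be the orthogonal projection onto $q^\perp$, let $E_q$ be the space of real fields with Fourier support in $\{\pm q\}$, and let $\Pi_N$ project onto $|q|\le N$. Put
\[
\|u\|_{H^r}^2=\sum|q|^{2r}|u_q|^2,\qquad \|u\|=\|u\|_{H^2},\qquad \|u\|_\rho=\|e^{\rho|\nabla|}u\|.
\]
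For viscosity $\nu>0$ and damping $\chi\ge0$, consider
\begin{equation}\label{NS}
\rd u=(\Lambda u+B(u,u))\,\rd t+\rd\eta,\qquad \Lambda=\nu\Delta-\chi,
\end{equation}
where $B(u,v)_k=-iP_k\sum_{p+q=k}(u_p\cdot k)v_q$. In particular,
\begin{equation}\label{Bbound}
|B(u,v)_k|\le|k|\sum_{p+q=k}|u_p||v_q|.
\end{equation}
We write $\cA_\zeta w=B(\zeta,w)+B(w,\zeta)$. Note that $B$ vanishes on $E_q\times E_q$.

The noise is $\eta=\sum_i\sg_iW_i$, with independent Brownian motions $W_i$. Here $(\sg_i)$ is any basis of $F=\sum_{j\in Z}E_j$, and $Z=-Z$ is a finite subset of $\mathbb Z^d\setminus\{0\}$. Call a pair of wavevectors \emph{admissible} if they are not collinear and have different lengths.

\begin{assumption}\label{ass}
Every nonzero wavevector is obtained from $Z$ by repeatedly adding admissible pairs.
\end{assumption}

For $d=2$ this follows from the ergodicity condition invoked in \cite{CV}, namely that $Z$ generates $\mathbb Z^2$ and contains two vectors of different lengths \cite[Proposition 4.4]{HM}. For $d=3$ an example is $Z=\{\pm e_1,\pm e_2,\pm e_3,\pm(e_1+e_2)\}$.

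\begin{definition}
A \emph{stationary solution} is an adapted weak solution $u$ of \eqref{NS}, on a filtered space for which $(W_i)$ is a Brownian motion, with the following properties. Its paths are weakly continuous in $L^2$ and lie in $L^2_{\rm loc}H^1$. The law $\mu$ of $u(t)$ does not depend on $t$, and $\int\|u\|_{H^1}^2\rd\mu<\infty$. Almost surely, for almost every $s$ and all $t>s$, the field $v=u-\eta$ satisfies Leray's inequality
\[
\|v(t)\|_{L^2}^2\le\|v(s)\|_{L^2}^2+2\int_s^t\langle\Lambda u+B(u,\eta),v\rangle .
\]
\end{definition}

In two dimensions every invariant measure gives such a solution. In three dimensions they are obtained as limits of stationary approximations; see \cite{FG,FR}. By Fubini's theorem we may place the time origin so that the inequality holds almost surely with $s=0$. Classical weak--strong uniqueness \cite{Se}, applied pathwise, then gives:
\begin{equation}\label{WS}
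\text{a.s., $u$ equals the strong solution from $u(0)\in H^1$ as long as the latter exists.}
\end{equation}

We fix a stationary solution and impose Assumption \ref{ass} throughout. Constants $c,C$ may depend on the equation and on $\mu$. Exponents in polynomial bounds, such as $R^C$ or $N^A$, depend only on $Z$.

\subsection{Samples are analytic}
The following standard estimate is proved in Appendix \ref{app-local}.

\begin{proposition}\label{prop-analytic}
For $\lambda\ge1$,
\[
\mu\big(\|e^{c|\nabla|/\lambda^2}u\|_{H^1}>C\lambda\big)\le p(\lambda):=\begin{cases}Ce^{-c\lambda^2},&d=2,\\ C\lambda^{-2},&d=3.\end{cases}
\]
In particular, $|u_k|$ almost surely decays exponentially.
\end{proposition}

\subsection{Motivating example: the mean spectrum need not describe the samples}
\begin{example}
Let $x_k=e^{-k/r}g_k$ for $k\ge1$, where the $g_k$ and $g$ are independent standard normal variables and $r=1+|g|$. Each sample decays exponentially, but Laplace's method gives $-\log\E x_k^2\asymp k^{2/3}$. The variance is carried by rare samples with large $r$. The series $\sum x_k^2/\E x_k^2$ converges almost surely, although each term has mean one.
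\end{example}

This is Kraichnan's mechanism. In the example the rare samples are built in. For Navier--Stokes we must show that the dynamics produces them, at each prescribed wavevector.

\section{Control at Polynomial Cost and Small-Ball Probabilities}\label{sec-ball}

For a continuous path $h$ in $F$ with $h(0)=0$, the solution \emph{driven by $h$} is the strong solution of \eqref{NS} with $h$ in place of $\eta$. Let $(\zeta_i)$ be a basis of $\Pi_NH^2$, orthonormal in $H^2$, with each $\zeta_i$ in some $E_q$.

\begin{proposition}\label{prop-control}
There is $A_0\ge1$ such that for all large $N$ there exist times $0\le t\le T\le1$ and paths $h^0,h^1,\dots$ with $\|\dot h^i\|_{L^2(0,T)}\le N^{A_0}$ and the following property. If $\|u_0\|\le N$, $\max|a_i|\le N$ and $\sup\|z\|\le N^{-A_0}$, then the solution from $u_0$ driven by $h^0+\sum a_ih^i+z$ exists on $[0,T]$, is bounded by $N^{A_0}$ in $H^2$, and satisfies
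\[
\Big\|u(T)-e^{t\Lambda}u_0-\sum a_i\zeta_i\Big\|\le 1/N .
\]
\end{proposition}

The proof is in Appendix \ref{app-control}. The accuracy so far is only polynomial. To make it exponential, we let the flow run freely for a short time after the control ends. We choose the $a_i$ so that the low modes are correct at the \emph{end} of this period, while viscosity removes the high ones.

\begin{theorem}\label{thm-ball}
There are $A\ge1$, depending only on $Z$, and constants $M_0,N_0,c_0,C$ with the following property. If $M\ge M_0$, $0<\rho\le c_0/M$, $\|\xi\|_\rho\le M$ and $N\ge\max(N_0,1/\rho)$, then
\[
\mu\big(\|u-\xi\|_{\rho/2}\le CMe^{-\rho N/2}\big)\ge\exp(-N^A).
\]
In particular, for every analytic $\xi$ and all $\varepsilon\le1/2$,
\[
\mu(\|u-\xi\|\le\varepsilon)\ge\exp\big(-C_\xi\log^A(1/\varepsilon)\big).
\]
\end{theorem}

The proof is in Appendix \ref{app-ball}.

\section{The Variance of Every Fourier Mode}\label{sec-var}

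\begin{theorem}\label{thm-main}
There is $\theta\in(0,1)$, depending only on $Z$, such that for all $k\in\mathbb Z^d$ with $|k|$ large enough and all unit vectors $\varphi\in k^\perp$,
\[
\E|\varphi\cdot u_k|^2\ge\exp(-|k|^{1-\theta}).
\]
\end{theorem}

In two dimensions, Proposition \ref{prop-analytic} with $\lambda=|k|^{1/4}$ also gives $\E|u_k|^2\le C\exp(-c|k|^{1/2})$. Every variance then lies between two stretched exponentials.

\subsection{From one mode to many observables}
Put $K=|k|$ and $f(u)=\varphi\cdot u_k$. Let $\partial_\zeta$ be the derivative in the direction $\zeta$, and let $\cD_Xf(u)=f'(u)X(u)$ for a vector field $X$. The generator of \eqref{NS} is
\[
\cL=\cD_{\Lambda u+B(u,u)}+\tfrac12\sum_i\partial_{\sg_i}^2 .
\]
A \emph{word} is a composition of the letters $\cL$ and $\partial_{\sg_i}$. By stationarity, if $f$ is small then it is small at all times, and this makes every word applied to $f$ small.

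\begin{proposition}\label{prop-word}
Let $K$ be large and $\cU\subset\{\|u\|_{1/K}\le2\}$ be measurable. Every word $W$ of length $\ell<K$ satisfies
\[
\|1_\cU Wf\|_{L^2(\mu)}\le K^{30\ell}\big(\|f\|_{L^2(\mu)}+K^{-K}\big).
\]
\end{proposition}

The proof is in Appendix \ref{app-word}. The usual bracket argument climbs to $k$ in steps of bounded size. It needs words of length about $K$, and so gives only $e^{-CK\log K}$. Near a shear flow of frequency $L$ one can climb in steps of size $L$, and the next proposition shows that no cancellation occurs there.

\begin{proposition}\label{prop-scatter}
Fix $0<\epsilon\le1/6$ and let $L=K^\epsilon$. For $K$ large there exist $\rho\asymp L^{-1/2}$, a field $\xi$ with $\|\xi\|_\rho\le1$, and a linear combination $\cW$ of words such that:
\begin{itemize}
\item[(i)] the words have length at most $CK/\sqrt L$, and the absolute values of their coefficients sum to at most $K^{CK/\sqrt L}$;
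\item[(ii)] $|\cW f(u)|\ge\exp(-CK/\sqrt L)$ whenever $\|u-\xi\|_{\rho/2}\le e^{-5L^2}$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app-scatter}. The ball in (ii) is exponentially small, which is why Theorem \ref{thm-ball} is needed.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $\epsilon=1/(6A)$ and let $\cU$ be the ball in (ii). Apply Theorem \ref{thm-ball} with $M=\max(M_0,1)$ and $N=L^3$. Since $\rho N\asymp L^{5/2}$, it gives $\mu(\cU)\ge e^{-\sqrt K}$. The two propositions yield
\[
e^{-\sqrt K/2}\,e^{-CK/\sqrt L}\le\|1_\cU\cW f\|_{L^2(\mu)}\le K^{CK/\sqrt L}\big(\|f\|_{L^2(\mu)}+K^{-K}\big).
\]
The theorem follows with $\theta=1/(13A)$.
\end{proof}

\subsection{Intermittency}
Let $u_{\ge K}$ be the part of $u$ with frequencies at least $K$, and normalize the torus to have volume one.

\begin{corollary}\label{cor-flat}
For $K=|k|$ large, the flatness factors
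\[
\frac{\E|u_k|^4}{(\E|u_k|^2)^2}\qquad\text{and}\qquad\frac{\E\int|u_{\ge K}|^4}{(\E\int|u_{\ge K}|^2)^2}
\]
are at least $\exp(K^{\theta/2})$ if $d=2$, and at least $K^{\theta/2}$ if $d=3$.
\end{corollary}

\begin{proof}
Let $X=|u_k|^2$ or $X=\int|u_{\ge K}|^2$, and take $\lambda=K^{\theta/3}$ in Proposition \ref{prop-analytic}. Outside an event of probability $p(\lambda)$,
\[
X\le C\lambda^2\exp(-cK^{1-2\theta/3})\le\tfrac12\E X,
\]
by Theorem \ref{thm-main}. Cauchy--Schwarz gives $\frac12\E X\le(p(\lambda)\E X^2)^{1/2}$. Finally, $\int|u_{\ge K}|^4\ge(\int|u_{\ge K}|^2)^2$.
\end{proof}

Unbounded growth of the high-pass flatness is the definition of small-scale intermittency in \cite[Chapter 8]{Fr}.

\section{Consequences for the Design of Noise and Schedules}\label{sec-flow}

\subsection{Matched noise is much rougher than the data}
Let $S(k)=\E|u_k|^2$, which is positive for all $k$ by Theorem \ref{thm-ball}. The \emph{matched noise} is the centered real Gaussian field whose modes are independent up to conjugation, isotropic in $k^\perp$, and of variance $S(k)$. Its Cameron--Martin space $V$ has norm $\|u\|_V^2\asymp\sum|u_k|^2/S(k)$.

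\begin{theorem}\label{thm-CM}
Almost surely $|u_k|^2/S(k)$ decays exponentially in $|k|$. Hence $\mu(V)=1$, although $\E\|u\|_V^2=\infty$. The same holds for the smoother noise with variances $S(k)^p$, for any $p>1$.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop-analytic} with Theorem \ref{thm-main}. The expectation is infinite because the means of the terms are bounded below.
\end{proof}

In \cite{CV} the opposite conclusion is drawn from the growth of the mean of $\|u\|_V^2$ with the resolution. That mean counts the modes for any data, so it cannot decide membership in $V$. It does show that $\mu$ is not supported in a bounded subset of $V$.

\subsection{No Gaussian noise and no scalar schedule remove the cost}
Let $x_1=\Pi_Nu$, and let $z\sim\mathsf N(0,C_0)$ be independent of it, with $C_0$ any positive definite covariance on the range of $\Pi_N$. A \emph{schedule} is a pair $\alpha,\beta\in C([0,1])\cap C^1((0,1))$ with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$ and $\dot\alpha<0<\dot\beta$. Set
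\[
I_t=\alpha_tz+\beta_tx_1,\qquad b_t(x)=\E[\dot I_t\mid I_t=x].
\]
As for general targets in \cite{CV}, Lipschitz constants are measured in the norm $|C_0^{-1/2}\cdot|$.

\begin{theorem}\label{thm-lip}
There is $c>0$ such that for all large $N$, every $C_0$ and every schedule,
\[
\int_0^1\operatorname{Lip}(b_t)\,\rd t\ge cN .
\]
\end{theorem}

The proof is in Appendix \ref{app-lip}. Both the noise and the schedule may depend on $N$.

For comparison, replace the data by the Gaussian with the same spectrum. Matched noise with $\alpha_t^2+\beta_t^2=1$ gives zero drift. White noise of variance $\max S(k)$, with the schedule of \cite{CV}, costs $\frac12|\log\lambda^\star|$, which is at most $N^{1-\theta}$ by Theorem \ref{thm-main}. No choice of Gaussian noise attains either cost on the actual data.

\section{Conclusions}

Under white-in-time forcing on a finite saturating set of modes, the variance of every high mode of a stationary Navier--Stokes flow is carried by rare events. The mean spectrum decays more slowly than any exponential, while each sample decays exponentially. Noise calibrated to the mean spectrum is therefore far from the samples, and no other Gaussian noise removes the resulting growth of the Lipschitz constant.

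The results are asymptotic, and our exponent $\theta$ is small. We make no quantitative claim about simulations on a $128\times128$ grid, and Theorem \ref{thm-lip} bounds a Lipschitz constant, not the step count of every solver. The model also omits thermal noise, which matters in the dissipation range of molecular fluids \cite{BGME}. It would be interesting to know whether a non-Gaussian noise with a random radius of analyticity can avoid the linear cost.

\appendix

\section{Local Estimates}\label{app-local}

The solution driven by $h$ satisfies
\begin{equation}\label{mild}
u(t)=e^{t\Lambda}u_0+h(t)+\int_0^te^{(t-s)\Lambda}\big(\Lambda h+B(u,u)\big)\,\rd s .
\end{equation}
Since $H^2$ is an algebra for $d\le3$, \eqref{Bbound} gives $\|e^{t\Lambda}B(u,v)\|_\rho\le Ct^{-1/2}\|u\|_\rho\|v\|_\rho$. Let $0\le\rho\le1\le R$, with $\|u_0\|_\rho\le R$ and $\sup\|h\|\le R$. By contraction, the solution exists for $t\le cR^{-2}$ and
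\begin{equation}\label{local}
\|u(t)-e^{t\Lambda}u_0-h(t)\|_\rho\le CR^2\sqrt t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop-analytic}]
Products of two $H^1$ functions lie in $H^{1/2}$, and $(\sqrt t-\sqrt s)|q|\le C+\nu|q|^2(t-s)/2$. In the norm $\sup_{t\le T}\|e^{\sqrt t|\nabla|}u(t)\|_{H^1}$, the bilinear term in \eqref{mild} therefore has norm at most $C\int_0^Ts^{-3/4}\rd s=CT^{1/4}$. Take $T=c\lambda^{-4}$. If $\|u(0)\|_{H^1}\le\lambda$ and $\sup_{t\le T}\|\eta\|\le1$, contraction and \eqref{WS} give $\|e^{\sqrt T|\nabla|}u(T)\|_{H^1}\le C\lambda$.

The condition on $\eta$ fails with probability at most $Ce^{-c\lambda^4}$. For the condition on $u(0)$, use Chebyshev's inequality if $d=3$. If $d=2$, use the standard enstrophy bound $\int\exp(c\|u\|_{H^1}^2)\,\rd\mu<\infty$ \cite{HM,KS}.
\end{proof}

\section{Proof of Proposition \ref{prop-control}}\label{app-control}

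\subsection{The cost of a translation}
Let $\zeta\in H^4$. A \emph{protocol for $\zeta$ at level $R$ with cost $M$} consists of times $0\le t\le T\le1/R$ and paths $h^0,h^1$ with $\|\dot h^i\|_{L^2}\le M$, such that the following holds. Whenever $\|u_0\|\le R$, $|a|\le R$ and $\sup\|z\|\le1/M$, the solution driven by $h^0+ah^1+z$ exists on $[0,T]$, is bounded by $M$ in $H^2$, and
\[
\|u(T)-e^{t\Lambda}u_0-a\zeta\|\le1/R .
\]
A \emph{family} is a collection of sets $\cZ_R\subset\{\|\zeta\|_{H^4}\le R^C\}$ increasing in $R$. It is \emph{cheap} if, for all large $R$, every $\zeta\in\cZ_R$ has a protocol at level $R$ with cost $R^C$.

Call $U\in E_q$, with $|q|\le R^C$, a \emph{stable shear} if for $r=2$ and $r=4$ there is a Hilbert norm $|\cdot|_r$, given by a matrix Fourier multiplier, such that
\begin{equation}\label{stable}
R^{-C}\|w\|_{H^r}\le|w|_r\le R^C\|w\|_{H^r},\qquad|\langle\cA_Uw,w\rangle_r|\le C|w|_r^2 .
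\end{equation}
Then $e^{s\cA_U}$ has norm at most $R^C$ on $H^2$ and $H^4$ for $|s|\le1$.

\begin{lemma}\label{lem-rules}
The unit ball of $F$ is cheap. If $\cZ$ is cheap, then so is any family $\cZ'$ such that every $\zeta'\in\cZ'_R$ has one of the following forms:
\begin{itemize}
\item[(a)] $\zeta'$ is within $R^{-3}$ in $H^2$ of a combination of at most $R^C$ elements of $\cZ_{R^C}$, with coefficients bounded by $R^C$;
\item[(b)] $\zeta'=e^{\cA_U}\zeta$, where $\zeta,U\in\cZ_{R^C}$ and $U$ is a stable shear.
\end{itemize}
\end{lemma}

\begin{proof}
For $\zeta\in F$, take $t=T=R^{-10}$, $h^0=0$ and $h^1(s)=s\zeta/T$, and use \eqref{local}.

For (a), run the protocols one after another at a level $R'=R^{C'}$. Since $e^{t\Lambda}$ is a contraction, the errors add. Moreover,
\begin{equation}\label{smooth}
\|e^{t\Lambda}w-w\|\le Ct\|w\|_{H^4},
\end{equation}
so later protocols change earlier increments by at most $R^C/R'$. A large $C'$ gives the claim.

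For (b), first consider a period of length $\tau$ driven by $z$ alone, starting from $U/\tau+w_0+\delta_0$ with $w_0\in H^4$. For $0\le s\le1$ write
\[
u(\tau s)=U/\tau+w(s)+z(\tau s)+\delta(s),\qquad w(s)=e^{s\cA_U}w_0+s\Lambda U .
\]
Since $B(U,U)=0$ and $\Lambda U$ is a multiple of $U$,
\[
\delta'=\cA_U(\delta+z)+\tau\Lambda(w+z+\delta)+\tau B(w+z+\delta,w+z+\delta).
\]
Pair this with $\delta$ in $|\cdot|_2$. The term $\tau\Lambda\delta$ contributes at most $-\tau R^{-C}\|\delta\|_{H^3}^2$. Use it and $\|B(v,v)\|_{H^1}\le C\|v\|^2$ to absorb the other terms carrying a factor $\tau$:
\[
\frac{\rd}{\rd s}|\delta|_2^2\le C|\delta|_2^2+R^C\Big(\sup\|z\|^2+\tau\big(1+\|w_0\|_{H^4}+\|\delta\|\big)^4\Big).
\]
By Gronwall's inequality and continuation, the solution exists up to time $\tau$ and
\begin{equation}\label{pulse}
\|u(\tau)-U/\tau-\Lambda U-e^{\cA_U}w_0\|\le R^C\Big(\|\delta_0\|+\sup\|z\|+\sqrt\tau\,(1+\|w_0\|_{H^4})^2\Big),
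\end{equation}
provided the right side is at most $1$.

A \emph{$U$-pulse} adds $U/\tau$ by a protocol, waits for time $\tau$, and then subtracts $U/\tau+\Lambda U$ by a protocol. The protocol for $\zeta'$ has four stages: wait for time $t_0$, apply a $(-U)$-pulse, add $a\zeta$, and apply a $U$-pulse. All inner protocols are run at level $R'$. The ideal outcome is
\[
e^{\cA_U}\big(e^{-\cA_U}e^{t_0\Lambda}u_0+a\zeta\big)=e^{t_0\Lambda}u_0+a\zeta' .
\]
We have $\|e^{t_0\Lambda}u_0\|_{H^4}\le CR/t_0$. By \eqref{local}, \eqref{smooth} and \eqref{pulse}, the total error is at most
\[
R^C\Big(\sqrt{t_0}+\sqrt\tau\,t_0^{-2}+(t_0^{-1}+\tau^{-1})/R'+\sup\|z\|\Big).
\]
Choose $t_0$, $\tau$, $1/R'$ and the bound on $z$, in this order, as sufficiently small powers of $R$.
\end{proof}

\subsection{Adding wavevectors}
Let $(p,q)$ be admissible. For $a\in p^\perp$ and $b\in q^\perp$,
\begin{equation}\label{bracket}
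\cA_{a\se_p}(b\se_q)=-iP_{p+q}\big[(a\cdot q)b+(b\cdot p)a\big]\se_{p+q}.
\end{equation}
If $a,b$ are real unit vectors in the plane of $p,q$, the coefficient is polarized in that plane and has length
\[
\frac{|p\times q|\,\big||p|^2-|q|^2\big|}{|p||q||p+q|}.
\]
If $d=3$ and $b$ is instead the unit normal, the coefficient is normal and has length $|p\times q|/|p|$. Both lengths are at least $(|p|+|q|)^{-3}$.

A field $U\in E_p$ with $\|U\|_{C^5}\le1$ satisfies \eqref{stable} with the usual Sobolev norms. For unit $\zeta_1\in E_p$ and $\zeta_2\in E_q$, with $|p|,|q|\le R^C$ and $s\|\zeta_1\|_{C^5}\le1$,
\[
\cA_{\zeta_1}\zeta_2=(e^{\cA_{s\zeta_1}}\zeta_2-\zeta_2)/s+O(sR^C).
\]
Say that a family of wavevectors is cheap if the unit balls of the corresponding $E_q$ form a cheap family. Lemma \ref{lem-rules} and \eqref{bracket} show that \emph{sums of admissible pairs from a cheap family form a cheap family}. By Assumption \ref{ass}, every fixed finite set is cheap. Each use of this rule raises the exponent, so we will use it a bounded number of times.

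\subsection{Long shears}
Let $U_0=\sin(x_2)e_1$.

\begin{lemma}\label{lem-stable}
For $0\le s\le R^C$, the field $sU_0$ and its translates are stable shears.
\end{lemma}

\begin{proof}
The equation $w'=\cA_{U_0}w$ preserves the horizontal wavevector $\ell=q-q_2e_2$. If $\ell=0$, then $\cA_{U_0}w=0$. If $\ell\ne0$, put $\phi=-\Delta w_2/|\ell|$. When $d=3$, also put $\psi=w\cdot n_\ell$, where $n_\ell$ is a unit vector orthogonal to $\ell$ and $e_2$. Then $|w_q|^2=|\phi_q|^2/|q|^2+|\psi_q|^2$, and the Rayleigh and Squire equations read
\[
\phi'=-i\ell_1\sin x_2\,(1+\Delta^{-1})\phi,\qquad \psi'=-i\ell_1\sin x_2\,\psi-(e_1\cdot n_\ell)\cos x_2\,w_2 .
\]
With sums over $\ell\neq0$, define the seminorms
\begin{align*}
\Phi_i^2&=\sum(1-|q|^{-2})|\ell|^{2(r-1-i)}q_2^{2i}|\phi_q|^2\quad(0\le i<r),\qquad \Phi_*^2=\sum_{|q|=1}|\phi_q|^2,\\
\Psi_i^2&=\sum|\ell|^{2(r-i)}q_2^{2i}|\psi_q|^2\quad(0\le i\le r).
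\end{align*}
List the $H^r$ norm of the $\ell=0$ part, followed by $\Phi_0,\dots,\Phi_{r-1},\Phi_*,\Psi_0,\dots,\Psi_r$, as $S_0,S_1,\dots$. Then $\sum S_i^2\asymp\|w\|_{H^r}^2$.

Multiplication by $i\ell_1\sin x_2$ is skew. In the derivative of $\Phi_i^2$ or $\Psi_i^2$, the transport term therefore leaves only commutators. These have one more factor $\ell_1$ and at least one fewer $x_2$-derivative. Also $|\Phi_*'|\le C\Phi_0$, and the source term for $\psi$ is controlled by $\|w_2\|_{H^r}\le\|\phi\|_{H^{r-1}}$. Hence
\[
|(S_i^2)'|\le CS_i\sum_{i'<i}S_{i'} .
\]
The norm $|w|_r^2=\sum(1+s)^{-2i}S_i^2$ thus satisfies $|\langle\cA_{U_0}w,w\rangle_r|\le C(1+s)^{-1}|w|_r^2$.
\end{proof}

\begin{lemma}\label{lem-transport}
Let $\zeta=\cos(2x_1)e_2$, or $\zeta=\cos(2x_1)e_3$ when $d=3$. For every integer $n$ with $|n|$ large, there is $s\in[0,n^2]$ such that the coefficient of $e^{s\cA_{U_0}}\zeta$ at $2e_1+ne_2$ has length at least $c|n|^{-4}$. It is polarized in the $(e_1,e_2)$ plane in the first case and along $e_3$ in the second.
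\end{lemma}

\begin{proof}
Each of the two polarizations is preserved. Let $f_i(s)$ be the coefficient at $2e_1+ie_2$ of the vorticity in the first case, and of the third component in the second. Normalize so that $f_i(0)=\delta_{i0}$. Then
\[
f_i'=b_{i+1}f_{i+1}-b_{i-1}f_{i-1},
\]
with $b_i=1-(4+i^2)^{-1}$ or $b_i=1$, respectively. The $f_i$ are real, $\sum b_if_i^2$ is conserved, and $f_{-i}=(-1)^if_i$. So we may take $n>0$.

Put $G_i=b_i\int_0^\infty e^{-s/n}f_i\,\rd s$. Then $G\in\ell^2$, $|G_i|\le Cn$, and
\[
G_{i+1}-G_{i-1}=\frac{G_i}{nb_i}-\delta_{i0}.
\]
The case $i=0$ gives $|G_0|+|G_1|\ge1/2$. For $i\ge1$,
\[
|G_{i-1}|+|G_i|\le(1+2/n)(|G_i|+|G_{i+1}|),
\]
so $|G_n|+|G_{n+1}|\ge c$. Multiplying the recursion by $G_i$ and summing over $i\ge n$ gives
\[
-G_{n-1}G_n=\sum_{i\ge n}\frac{G_i^2}{nb_i}\ge\frac cn .
\]
Thus $|G_n|\ge cn^{-2}$. Times $s>n^2$ contribute at most $Cne^{-n}$ to $G_n$, so $|f_n(s)|\ge cn^{-3}$ for some $s\le n^2$. Passing from vorticity to velocity costs one more power of $n$.
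\end{proof}

\subsection{Conclusion of the proof}
By Lemmas \ref{lem-rules} and \ref{lem-stable}, the fields $\Xi=e^{s\cA_{U_0}}\zeta$ with $s\le R^2$, together with their translates, form a cheap family.

Let $q=2e_1+ne_2$ with $|n|\le R$. For any phase $\omega$, average $\cos(q\cdot x+\omega)\,\Xi(\cdot+x)$ over a uniform grid with $M>4|q|$ points per side. The result is $\operatorname{Re}(e^{-i\omega}\Xi_q\se_q)$, up to aliased modes of $H^2$ norm at most $CM^{-2}\|\Xi\|_{H^4}$. Take $M$ to be a large power of $R$. By Lemma \ref{lem-transport} and rule (a), these wavevectors $q$ are cheap. The same holds after permuting coordinates.

Next let $q$ lie in the cone where $q_i\ge2q_{i+1}$ for $i<d$ and $q_d\ge10$. Then
\[
q=\sum_{i=1}^d\big((q_i-2)e_i+2e_{i+1}\big),\qquad e_{d+1}=e_1,
\]
and the successive additions are admissible. For arbitrary $q\neq0$, choose $p$ with $|p|\le C|q|$ such that $p$ and $p+q$ lie in the cone and $(p+q,-p)$ is admissible. This is possible because admissibility excludes only a line and a hyperplane.

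We have used at most $d$ further rounds of addition, so $\{0<|q|\le R\}$ is cheap. Running the protocols for the $\zeta_i$ one after another, as in rule (a), proves the proposition. \qed

\section{Proof of Theorem \ref{thm-ball}}\label{app-ball}

By Proposition \ref{prop-analytic}, there is $M_0\ge1$ with $\mu(\|u\|\le M_0-1)\ge1/2$. Put $t_1=\rho/(\nu N)$.

\medskip\noindent\textbf{Step 1: a boundary value problem.}
Let $z$ be a driving path on $[0,t_1]$ with $\sup\|z\|\le M$, and let $y$ have frequencies above $N$ and $\|y\|\le M$. We seek a solution driven by $z$ such that
\[
\Pi_Nu(t_1)=\Pi_N\xi,\qquad(1-\Pi_N)u(0)=y .
\]
Write Duhamel's formula for $u-z$ backward from $t_1$ when $|q|\le N$, and forward from $0$ when $|q|>N$. Use the norm
\[
\tn{u}^2=\sum_q|q|^4\sup_{s\le t_1}\big(e^{\nu Ns|q|}|u_q(s)|\big)^2 .
\]
In both ranges, the weighted propagator from time $s'$ to time $s$ is at most
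\[
C\exp\big(-\nu|q|\,\big||q|-N\big|\,|s-s'|\big).
\]
Its time integral, multiplied by $|q|$, is at most $CNt_1\le C\rho$ for $|q|\le2N$, and at most $C/N\le C\rho$ for $|q|>2N$. By \eqref{Bbound} and the algebra property, the bilinear term has norm at most $C\rho$. The remaining terms have norm at most $CM$.

If $\rho M\le c_0$ with $c_0$ small, contraction gives a solution $u^y$, continuous in $y$, with $\tn{u^y}\le CM$. It is the strong solution from its initial value. The field $u^y(t_1)-\xi$ has only frequencies above $N$, so
\begin{equation}\label{close}
\|u^y(t_1)-\xi\|_{\rho/2}\le CMe^{-\rho N/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: stability.}
Perturb $u^y(0)$ by $\delta(0)$ with $\|\delta(0)\|\le e^{-3N}$, and solve forward for the difference $\delta$. Let $\tn\cdot'$ be the norm above with weight $e^{\nu Ns|q|-\nu N^2s}$. The weighted propagator is now at most $\exp(-\nu(|q|^2+N^2)(s-s')/2)$. The Duhamel map is therefore bounded by
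\[
\|\delta(0)\|+C\rho\big(M+e^{\rho N}\tn\delta'\big)\tn\delta',
\]
with the corresponding Lipschitz estimate. Contraction gives $\|\delta(t_1)\|_\rho\le2e^{\rho N}\|\delta(0)\|$. Thus \eqref{close} persists with a larger constant.

\medskip\noindent\textbf{Step 3: reaching the right initial value.}
Fix $\|u_0\|\le M_0-1$ and a path $z$ on $[0,T+t_1]$ with $\sup\|z\|\le N^{-A_0}$. Let $h_a=h^0+\sum a_ih^i$ come from Proposition \ref{prop-control}, extended as a constant after time $T$. Identify $a$ with $\sum a_i\zeta_i$. The solution driven by $h_a+z$ satisfies $u(T)=a+r(a)$, where $r$ is continuous and $\|r(a)\|\le M$.

Apply Step 1 with the path $z(T+\cdot)-z(T)$. The continuous map
\[
a\mapsto\Pi_Nu^{(1-\Pi_N)r(a)}(0)-\Pi_Nr(a)
\]
takes values in the ball of radius $CM\le Cc_0N\le N/2$. By Brouwer's theorem it has a fixed point $a^*$. For $a=a^*$, the solution follows a solution from Step 1 after time $T$.

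All solutions on $[0,T]$ are bounded by $N^{A_0}$. By \eqref{mild} and Gronwall's inequality, $a\mapsto u(T)$ is Lipschitz with constant $\exp(CN^{2A_0})$. By Step 2, $u(T+t_1)$ satisfies \eqref{close} whenever $|a-a^*|\le\exp(-N^{3A_0})$. This ball occupies a fraction at least $\exp(-N^C)$ of the cube $\max|a_i|\le N$.

\medskip\noindent\textbf{Step 4: probability.}
Let $\mathcal G$ be the set of pairs of an initial value and a driving path for which the strong solution exists up to time $T+t_1$ and satisfies \eqref{close} there. The pair $(u(0),\eta)$ meets the conditions of Step 3 with probability at least $\exp(-CN^{2A_0})$, by independence and the Brownian small-ball estimate. By Fubini's theorem, some deterministic $a$ in the cube satisfies
\[
\bP\big((u(0),\eta+h_a)\in\mathcal G\big)\ge\exp(-N^C).
\]
The Cameron--Martin formula and Cauchy--Schwarz give
\[
\bP\big((u(0),\eta+h_a)\in\mathcal G\big)^2\le\exp\big(C\|\dot h_a\|_{L^2}^2\big)\,\bP\big((u(0),\eta)\in\mathcal G\big).
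\]
The last probability is therefore at least $\exp(-N^A)$. The first claim follows from \eqref{WS} and stationarity. For the second, fix admissible $M$ and $\rho$ and take $N=C_\xi\log(1/\varepsilon)$. \qed

\section{Proof of Proposition \ref{prop-word}}\label{app-word}

\noindent\textbf{Step 1: polynomials.}
Let $b=2\max_{j\in Z}|j|$. Let $\cP(D,M)$ consist of the sums
\[
\sum_{i\le D}\ \sum_{q_1,\dots,q_i}c_{q_1\dots q_i}[u_{q_1},\dots,u_{q_i}]
\]
of complex multilinear forms with $|c_{q_1\dots q_i}|\le M(bD+|q_1|+\dots+|q_i|)^{2D}$.

Each letter maps $\cP(D,M)$ into $\cP(D+1,CD^2M)$. Indeed, $\Lambda$ costs two powers of the frequencies. The nonlinearity splits one of at most $D$ variables and costs one power. The noise derivatives remove at most two variables, with frequencies in $Z$. Also, $g\in\cP(D,M)$ implies $|g|^2\in\cP(2D,(D+1)M^2)$.

Let $g$ be a word of length less than $K$ applied to $f$. Then $g\in\cP(K,K^{3K})$, and $\cL^ig$ and $\cL^i|g|^2$ belong to $\cP(3K,K^{10K})$ for $i\le K$. On a fixed bounded set for $\|\cdot\|_{1/K}$ we have $\sum e^{|q|/K}|u_q|\le C$. Since $x^{2D}\le(2DK)^{2D}e^{x/K}$, elements of $\cP(D,M)$ converge absolutely there and are bounded by $M(CDK)^{2D}$. On such a set, therefore,
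\begin{equation}\label{polybound}
|\cL^ig|+\big|\cL^i|g|^2\big|\le K^{23K}\qquad(i\le K).
\end{equation}

\medskip\noindent\textbf{Step 2: Taylor expansion in time.}
Work on the event $G=\{u(0)\in\cU\}$. Let $\bar u$ be $u$ stopped when $\|\eta\|$ first reaches $1$. Stopping occurs before time $K^{-3}$ with probability at most $Ce^{-cK^3}$. By \eqref{local} and \eqref{WS}, $\|\bar u(s)\|_{1/K}\le C$ for $s\le K^{-3}$. It\^o's formula applies to our polynomials, by truncation and dominated convergence.

Let $\Delta_t=K^{-27}$, let $s+\Delta_t\le K^{-3}$, and let $H=g$ or $H=|g|^2$. Iterating Dynkin's formula $K$ times and using \eqref{polybound}, we get for $0\le t\le\Delta_t$
\[
1_G\,\E[H(\bar u(s+t))\mid\mathcal F_s]=1_G\sum_{i<K}\frac{t^i}{i!}\cL^iH(\bar u(s))+r_t,\qquad\|r_t\|_{L^2}\le2K^{-4K}.
\]
The remainder includes the error due to stopping.

\medskip\noindent\textbf{Step 3: one letter.}
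Markov's inequality states that a polynomial $p$ of degree at most $K$ satisfies $|p'(0)|\le(2K^2/\Delta_t)\sup_{[0,\Delta_t]}|p|$. By duality it holds for polynomials with values in a normed space. Put
\[
\mathsf n_s(g)=\|1_Gg(\bar u(s))\|_{L^2},\qquad \mathsf S=\sup_{s'\in[s,s+\Delta_t]}\mathsf n_{s'}(g).
\]
Applying the inequality in $L^2$ with $H=g$, and to expectations with $H=|g|^2$, gives
\[
\mathsf n_s(\cL g)\le2K^{29}(\mathsf S+2K^{-4K}),\qquad\big|\E\,1_G(\cL|g|^2)(\bar u(s))\big|\le2K^{29}(\mathsf S^2+2K^{-4K}).
\]
Since $\sum_i|\partial_{\sg_i}g|^2=\cL|g|^2-2\operatorname{Re}(\bar g\cL g)$, every letter $Y$ satisfies
\[
\mathsf n_s(Yg)\le K^{30}(\mathsf S+K^{-2K}).
\]

\medskip\noindent\textbf{Step 4: iteration.}
Apply this $\ell$ times, starting from $s=0$. The total time is at most $K\Delta_t\le K^{-3}$. Stationarity gives $\mathsf n_s(f)\le\|f\|_{L^2(\mu)}+Ce^{-cK^3}$, and the proposition follows. \qed

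\section{Proof of Proposition \ref{prop-scatter}}\label{app-scatter}

Polynomials and derivatives are extended to complex fields by multilinearity. All $o(1)$ terms refer to $K\to\infty$, uniformly in the direction of $k$.

\medskip\noindent\textbf{Step 1: derivatives in high modes.}
For trigonometric polynomials $\zeta,\zeta'$,
\begin{equation}\label{comm}
[\partial_\zeta,\cL]=\partial_{\Lambda\zeta}+\cD_{\cA_\zeta u},\qquad[\partial_{\zeta'},[\partial_\zeta,\cL]]=\partial_{\cA_\zeta\zeta'} .
\end{equation}
By \eqref{bracket} and Assumption \ref{ass}, both $\partial_\zeta$ and $\cD_{\cA_\zeta u}$ are combinations of words for each fixed $\zeta$.

Any $m\neq0$ is reached from a point $(\pm1,\dots,\pm1)$ in at most $C|m|$ unit steps, each starting off the coordinate axes. Such steps are admissible. If $|m|\le K$, each step adds a bounded number of letters and multiplies the sum of the absolute coefficients by at most $K^C$. For unit $v\in m^\perp$, the operator $\partial_{v\se_m}$ is thus a combination of words of length at most $C|m|$, with coefficient sum at most $K^{C|m|}$.

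\medskip\noindent\textbf{Step 2: a vector field without viscosity.}
Let $\hat k=k/K$. Choose orthogonal integer vectors $j,b$, from a fixed finite list, with $|j\cdot\hat k|\ge c$ and $|b\cdot\hat k|\ge c$. By compactness, the pairs $(e_i+se_{i'},\,e_{i'}-se_i)$ with $i\ne i'$ and $s\in\{1,2,3\}$ suffice.

Set $D=\cA_{b\se_j}\cA_{b\se_{-j}}-\cA_{b\se_{-j}}\cA_{b\se_j}$. This is a Fourier multiplier. Substituting $P_{q\pm j}=I-(q\pm j)(q\pm j)^T/|q\pm j|^2$ into the formula \eqref{bracket}, which holds for all pairs, gives for $g\in q^\perp$ and $q\ne\pm j$
\begin{multline*}
D(q)g=2(b\cdot q)(j\cdot g)\,P_q\Big[\big((b\cdot q)j-(j\cdot q)b\big)\big(|q-j|^{-2}-|q+j|^{-2}\big)\\
+|j|^2b\,\big(|q-j|^{-2}+|q+j|^{-2}\big)\Big].
\end{multline*}
In particular $|D(q)|\le C/|q|$. As $q\to\infty$ in the direction $\hat k$, the matrix $|q|D(q)$ tends to
\[
D_\infty g=4(b\cdot\hat k)(j\cdot g)\,P_{\hat k}\Big[2(j\cdot\hat k)\big((b\cdot\hat k)j-(j\cdot\hat k)b\big)+|j|^2b\Big].
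\]
For $g=P_{\hat k}j/|P_{\hat k}j|$ we obtain
\[
|j\cdot D_\infty g|=4|j|^2(b\cdot\hat k)^2\,|j\cdot\hat k|\,|P_{\hat k}j|\ge c .
\]
Let $e'=D_\infty g/|D_\infty g|$.

Since $D$ commutes with $\Lambda$,
\[
[\cD_{Du},\cD_{\Lambda u+B(u,u)}]=\cD_Q,\qquad Q(u)=B(u,Du)+B(Du,u)-DB(u,u).
\]
Thus $\cD_Q$ is a fixed combination of words. The field $Q$ is purely quadratic and obeys \eqref{Bbound} up to a constant.

\medskip\noindent\textbf{Step 3: the observable.}
Let $n=\lfloor K/L\rfloor$, let $\kappa$ be a lattice point nearest to $k/n+\sqrt L\,e'$, and let $m=k-n\kappa$. Then $\kappa=L(\hat k+o(1))$ and $m=-n\sqrt L\,(e'+o(1))$. Put
\[
w=P_\kappa j/|P_\kappa j|,\qquad w^*=D(\kappa)w,\qquad\sigma=m\cdot w^*,\qquad t_*=n/|\sigma| .
\]
By Step 2,
\[
w^*\cdot\kappa=0,\qquad|w^*|\asymp1/L,\qquad|\sigma|\asymp n/\sqrt L,\qquad t_*\asymp\sqrt L .
\]
We take $\cW=\partial_{v\se_m}\cD_Q^n/n!$, with a unit $v\in m^\perp$ chosen below. Part (i) follows from Step 1.

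Let $\Phi=\cD_Q^nf/n!$. It is the $n$-th Taylor coefficient in time of $f$ along $u'=Q(u)$.

\medskip\noindent\textbf{Step 4: an upper bound near a complex shear.}
For $0<\vartheta<1$ let $\tilde\xi=w\se_\kappa+\vartheta^2w\se_{-\kappa}$. Then $Q(\tilde\xi)=0$, and
\[
Q'(\tilde\xi)=\cA_{D\tilde\xi}+\cA_{\tilde\xi}D-D\cA_{\tilde\xi}.
\]
This operator sends $g\se_q$ to $(M_qg)\se_{q+\kappa}$, plus a term at $q-\kappa$ of length at most $C\vartheta^2|q-\kappa||g|$. Moreover,
\begin{equation}\label{hop}
|M_qg+i(w^*\cdot q)g|\le CL|g| .
\end{equation}
To see this, note that the last two operators contribute at most $C|q+\kappa|(|q|^{-1}+|q+\kappa|^{-1})|g|\le CL|g|$. For the first, use \eqref{bracket}, the bound $|P_{q+\kappa}g-g|\le|\kappa||g|/|q+\kappa|$, and $w^*\cdot q=w^*\cdot(q+\kappa)$. If $q=-\kappa$, the left side of \eqref{hop} is zero.

For $0\le t\le t_*$ define
\[
[g]_t=\sum_q\exp\big((t_*-t)|w^*\cdot q|+r(t)|q|\big)|g_q|,\qquad r(t)=K^{-2}e^{-C_1t},
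\]
and let $[\nabla g]_t$ be the same sum with an extra factor $|q|$. The weights are submultiplicative. A shift by $\pm\kappa$ changes them by a factor at most $1+CLr(t)$.

Let $\tilde\xi+g$ solve a Galerkin truncation of $u'=Q(u)$ containing $\pm\kappa$, along any ray in complex time parametrized by its modulus $t$. The decay of the weights cancels the leading term in \eqref{hop}, and we get
\[
\frac{\rd}{\rd t}[g]_t\le CL[g]_t+\big(-C_1r(t)+Cr(t)+C\vartheta^2+C[g]_t\big)[\nabla g]_t ,
\]
with $C$ independent of $C_1$. Choose $C_1=3C$ and $\vartheta=r(t_*)$. Then $\log(1/\vartheta)\le C\sqrt L$, and the bracket is nonpositive while $[g]_t\le\vartheta$.

If initially $[g]_0\le e^{-L^2}$, it follows that $[g]_t\le e^{CL^{3/2}-L^2}<\vartheta$ up to $t_*$. The solution is then holomorphic in the disc of radius $t_*$, with $|f|\le1$. Cauchy's estimate gives
\begin{equation}\label{upper}
|\Phi(\tilde\xi+g)|\le t_*^{-n}\qquad\text{if }[g]_0\le e^{-L^2}.
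\end{equation}
Here a large truncation computes $\Phi$ exactly when $g$ has finite Fourier support, and the general case follows by continuity.

\medskip\noindent\textbf{Step 5: a lower bound at the shear, and its stability.}
Since $\tilde\xi$ is an equilibrium, $\cW f(\tilde\xi)=f(Q'(\tilde\xi)^nv\se_m)/n!$. The only way to go from $m$ to $k$ in $n$ steps is to add $\kappa$ each time. Hence
\[
\cW f(\tilde\xi)=\frac1{n!}\,\varphi\cdot M_{m+(n-1)\kappa}\cdots M_{m+\kappa}M_mv .
\]
Along this path $w^*\cdot q=\sigma$, and $|\sigma|/L\to\infty$. By \eqref{hop}, each factor is an isomorphism with smallest singular value at least $|\sigma|-CL$. We can thus choose $v$ so that, by Stirling's formula,
\[
|\cW f(\tilde\xi)|\ge\frac{|\sigma|^n}{n!}e^{-CLt_*}\ge t_*^{-n}e^{n-L^2}.
\]
On the other hand $[v\se_m]_0\le e^{n+1}$. For $[g]_0\le e^{-4L^2}$, the bound \eqref{upper} and Cauchy's estimate for the second derivative of $\Phi$ give
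\[
|\cW f(\tilde\xi+g)-\cW f(\tilde\xi)|\le Ct_*^{-n}e^{2L^2}e^n[g]_0\le Ct_*^{-n}e^{n-2L^2}.
\]
Since $n/L^2\to\infty$, we conclude that $|\cW f(\tilde\xi+g)|\ge t_*^{-n}$ for these $g$.

\medskip\noindent\textbf{Step 6: back to real fields.}
Let $y$ be parallel to $\kappa$ with $e^{y\cdot\kappa}=1/\vartheta$, so that $|y|\le C/\sqrt L$. Set
\[
\rho=2\big(|y|+t_*|w^*|+K^{-2}\big)\asymp L^{-1/2},\qquad a=e^{-2\rho L},\qquad\xi=2aw\cos(\kappa\cdot x).
\]
Then $\|\xi\|_\rho\le1$. The map $\tilde u_q=(\vartheta/a)e^{y\cdot q}u_q$ sends $\xi$ to $\tilde\xi$. If $\|u-\xi\|_{\rho/2}\le e^{-5L^2}$, then
\[
[\tilde u-\tilde\xi]_0\le Ca^{-1}\|u-\xi\|_{\rho/2}\le e^{-4L^2}.
\]
Every monomial of $\cW f$ has degree $n$ and total frequency $n\kappa$. Therefore $\cW f(u)=a^n\,\cW f(\tilde u)$, and
\[
|\cW f(u)|\ge(a/t_*)^n\ge\exp(-CK/\sqrt L).
\]
This proves (ii). \qed

\section{Proof of Theorem \ref{thm-lip}}\label{app-lip}

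\noindent\textbf{Step 1: a bound for any target.}
Change variables so that $C_0=I$. Let $X=\langle e,x_1\rangle$ for a unit vector $e$, and put $s=\operatorname{Var}X$, $\gamma_t=\beta_t^2/\alpha_t^2$ and $\Gamma_t=\int_0^t\operatorname{Lip}(b_r)\,\rd r$. We may assume $\Gamma_1<\infty$.

The flow from $t_0>0$ to $t<1$ is $e^{\Gamma_t}$-Lipschitz and transports the law of $I_{t_0}$ to that of $I_t$. As $t_0\to0$ we have $I_{t_0}\to z$ in $L^2$. The Gaussian Poincar\'e inequality then gives $\alpha_t^2+\beta_t^2s\le e^{2\Gamma_t}$, that is,
\[
\Gamma_t\ge\log\alpha_t+\tfrac12\log(1+\gamma_ts).
\]

Differentiating Bayes' formula gives
\[
\nabla b_t=(\dot\alpha_t/\alpha_t)I+\tfrac12\dot\gamma_t\operatorname{Cov}(x_1\mid I_t).
\]
Let $\mathsf I(\gamma)$ be the mutual information between $X$ and $\sqrt\gamma X+g$, with $g$ an independent standard normal variable. By \cite{GSV}, $2\mathsf I'(\gamma)=\E\operatorname{Var}(X\mid\sqrt\gamma X+g)$. At $\gamma=\gamma_t$ this is at least $\E\operatorname{Var}(X\mid I_t)$. Integrating $-\operatorname{Lip}(b_t)\le\E\langle e,\nabla b_t(I_t)e\rangle$ gives $-\Gamma_t\le\log\alpha_t+\mathsf I(\gamma_t)$. Combining the two bounds,
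\begin{equation}\label{negent}
2\Gamma_t\ge\tfrac12\log(1+\gamma_ts)-\mathsf I(\gamma_t).
\end{equation}

\medskip\noindent\textbf{Step 2: variance against median.}
Suppose $p=\bP(|X|>\varepsilon)\le1/2$, and choose $t$ with $\gamma_t=\varepsilon^{-2}$. Condition on whether $|X|>\varepsilon$, and use that Gaussians maximize entropy at given variance:
\[
\mathsf I(\gamma_t)\le\log2+\tfrac12\log2+\frac p2\log\Big(1+\frac{s}{p\varepsilon^2}\Big)\le C+\frac14\log\Big(1+\frac{s}{\varepsilon^2}\Big).
\]
By \eqref{negent}, $\Gamma_1\ge\frac18\log(s/\varepsilon^2)-C$. The ratio $s/\varepsilon^2$ is unchanged when $X$ is rescaled. This bound thus holds for every linear functional of the data, whatever $C_0$ is.

\medskip\noindent\textbf{Step 3: the finest mode.}
Let $k=\lfloor N\rfloor e_1$. Let $X$ be the real or imaginary part of $e_2\cdot u_k$, whichever has the larger second moment. Proposition \ref{prop-analytic} allows $\varepsilon=Ce^{-cN}$. Since $|\E X|\le\varepsilon+\sqrt{2s}$, we have $\E X^2\le5s+2\varepsilon^2$. Theorem \ref{thm-main} now gives $s\ge c\exp(-N^{1-\theta})$, and so $\Gamma_1\ge cN$. \qed

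\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev and A. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7, 2005.
\bibitem{BGME} D. Bandak, N. Goldenfeld, A. Mailybaev, and G. Eyink. Dissipation-range fluid turbulence and thermal noise. \emph{Phys. Rev. E} 105, 065113, 2022.
\bibitem{BKL} J. Bricmont, A. Kupiainen, and R. Lefevere. Probabilistic estimates for the two dimensional stochastic Navier--Stokes equations. \emph{J. Stat. Phys.} 100, 2000.
\bibitem{CV} Y. Chen and E. Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. arXiv:2509.02971.
\bibitem{CVX} Y. Chen, E. Vanden-Eijnden, and J. Xu. Lipschitz-guided design of interpolation schedules in generative models. Preprint, 2025.
\bibitem{CM} D. Crisan and P. R. Mensah. Spatial analyticity and exponential decay of Fourier modes for the stochastic Navier--Stokes equation. arXiv:2209.14862.
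\bibitem{FG} F. Flandoli and D. Gatarek. Martingale and stationary solutions for stochastic Navier--Stokes equations. \emph{Probab. Theory Related Fields} 102, 1995.
\bibitem{FR} F. Flandoli and M. Romito. Partial regularity for the stochastic Navier--Stokes equations. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem{FST} C. Foias, G. Sell, and R. Temam. Inertial manifolds for nonlinear evolutionary equations. \emph{J. Differential Equations} 73, 1988.
\bibitem{FT} C. Foias and R. Temam. Gevrey class regularity for the solutions of the Navier--Stokes equations. \emph{J. Funct. Anal.} 87, 1989.
\bibitem{Fr} U. Frisch. \emph{Turbulence: The Legacy of A. N. Kolmogorov}. Cambridge University Press, 1995.
\bibitem{FM} U. Frisch and R. Morf. Intermittency in nonlinear dynamics and singularities at complex times. \emph{Phys. Rev. A} 23, 1981.
\bibitem{GHM} N. Glatt-Holtz, D. Herzog, and J. Mattingly. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. \emph{Ann. PDE} 4, 2018.
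\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HM} M. Hairer and J. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
\bibitem{KDS} S. Khurshid, D. Donzis, and K. Sreenivasan. Energy spectrum in the dissipation range. \emph{Phys. Rev. Fluids} 3, 2018.
\bibitem{KF} E. Kohler and M. Fuchs. Fluctuation-dissipation relations in isotropic turbulence from Kraichnan's fully resolved DIA closure. arXiv:2609.15641.
\bibitem{K59} R. Kraichnan. The structure of isotropic turbulence at very high Reynolds numbers. \emph{J. Fluid Mech.} 5, 1959.
\bibitem{K67} R. Kraichnan. Intermittency in the very small scales of turbulence. \emph{Phys. Fluids} 10, 1967.
\bibitem{KS} S. Kuksin and A. Shirikyan. \emph{Mathematics of Two-Dimensional Turbulence}. Cambridge University Press, 2012.
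\bibitem{M} J. Mattingly. The dissipative scale of the stochastic Navier--Stokes equation: regularization and analyticity. \emph{J. Stat. Phys.} 108, 2002.
\bibitem{MP} J. Mattingly and \'E. Pardoux. Malliavin calculus for the stochastic 2D Navier--Stokes equation. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{MS} L. Meshalkin and Ya. Sinai. Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid. \emph{J. Appl. Math. Mech.} 25, 1961.
\bibitem{PMRW} J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang. Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{R} M. Romito. Ergodicity of the finite dimensional approximation of the 3D Navier--Stokes equations forced by a degenerate noise. \emph{J. Stat. Phys.} 114, 2004.
\bibitem{SDDD} A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.
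\bibitem{Se} J. Serrin. The initial value problem for the Navier--Stokes equations. In \emph{Nonlinear Problems}, University of Wisconsin Press, 1963.
\bibitem{S06} A. Shirikyan. Approximate controllability of three-dimensional Navier--Stokes equations. \emph{Comm. Math. Phys.} 266, 2006.
\bibitem{S07} A. Shirikyan. Exact controllability in projections for three-dimensional Navier--Stokes equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24, 2007.
\end{thebibliography}

\end{document}
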